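\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\D{{\mathcal D}}
\def\R{{\mathbb R}}
\def\<{\langle}
\def\>{\rangle}
\def\e{\epsilon}
\def\de{\delta}
\def\ff{\varphi}
\def\la{\lambda}
\def\ga{\gamma}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Corollary}{Corollary}[section]
\numberwithin{equation}{section}

\begin{document}
\title{Convergence and divergence of some greedy algorithms without uniform smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Relaxed greedy algorithms that use the derivative of a convex function and those that use only its values are known to converge under the same assumption, uniform smoothness. We show that they need different geometry. The derivative algorithms diverge in every space that is not superreflexive, even with exact steps. The function value algorithms converge under a directional condition, which every separable space satisfies after renorming. For the two algorithms based on convex combinations we find necessary and sufficient conditions on the norm for convergence with nonsummable errors.
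\end{abstract}

\section{Introduction}

Let $E$ be a convex function on a real Banach space $X$, $\dim X\ge2$. Greedy algorithms look for an approximate solution of the problem
\begin{equation}\label{1.1}
\inf_{x\in S}E(x)
\end{equation}
in the form of an $m$-term combination of elements of a dictionary. Temlyakov \cite{T}, following \cite{Z} and \cite{DT}, studied four such algorithms with inexact steps. Two of them select the new element by means of the derivative $E'$, and the other two use only values of $E$. In \cite{T} the results for the second pair are deduced from the analysis of the first pair, so all four come with the same smoothness hypothesis. We ask whether the two pairs really need the same geometry, and show that they do not.

Throughout the paper $E$ is convex and bounded on bounded sets, hence Lipschitz on bounded sets. Whenever $E'$ is used, $E$ is assumed to be G\^ateaux differentiable. Denote
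$$
D:=\{x:E(x)\le E(0)\},\qquad D_1:=\{x:E(x)\le E(0)+1\}.
$$
A {\it dictionary} is a symmetric subset $\D$ of the unit sphere $S_X$ with dense linear span, and $A_1(\D)$ is its closed convex hull. Let $t\in(0,1]$ and $\de_k\in[0,1]$. Each of the following algorithms starts at $G_0:=0$, and we describe its $m$th iteration.

\medskip
{\bf Weak Relaxed Greedy Algorithm (WRGA($\{\de_k\}$)).}

(1) Take $\ff_m\in\D$ with
$$
\<-E'(G_{m-1}),\ff_m-G_{m-1}\>\ge t\sup_{g\in\D}\<-E'(G_{m-1}),g-G_{m-1}\>.
$$

(2) Take a point $G_m$ of the segment $[G_{m-1},\ff_m]$ that minimizes $E$ on this segment up to $\de_{m-1}$.

\medskip
{\bf Weak Greedy Algorithm with Free Relaxation \newline (WGAFR($\{\de_k\}$)).}

(1) Take $\ff_m\in\D$ with
$$
\<-E'(G_{m-1}),\ff_m\>\ge t\sup_{g\in\D}\<-E'(G_{m-1}),g\>.
$$

(2) Take $G_m\in\operatorname{span}(G_{m-1},\ff_m)$ that minimizes $E$ on this subspace up to $\de_{m-1}$.

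\medskip
{\bf Relaxed $E$-Greedy Algorithm (REGA($\{\de_k\}$)).} Take $G_m$ in the set $\bigcup_{g\in\D}[G_{m-1},g]$ that minimizes $E$ on this set up to $\de_{m-1}$.

\medskip
{\bf $E$-Greedy Algorithm with Free Relaxation (EGAFR($\{\de_k\}$)).} Do the same with the set $\bigcup_{g\in\D}\operatorname{span}(G_{m-1},g)$.

\medskip
An algorithm is {\it exact} if all $\de_k=0$. An exact realization is also a realization for any sequence of errors. Let $E^*$ be the value of (\ref{1.1}), with $S=A_1(\D)$ for the WRGA and the REGA, and $S=X$ for the other two algorithms. The function $E$ is {\it uniformly smooth} on a set $S$ if
$$
\rho(E,S,u):=\frac12\sup_{x\in S,\,\|y\|=1}\big(E(x+uy)+E(x-uy)-2E(x)\big)=o(u),\quad u\to0.
$$
The following statement combines Theorems 3.1, 3.3, 3.6 and Proposition 3.1 of \cite{T}.

\begin{Theorem}[\cite{T}]\label{T0}
Let $\de_k\to0$. If $E$ is uniformly smooth on $A_1(\D)$, then $E(G_m)\to E^*$ for the WRGA($\{\de_k\}$) and the REGA($\{\de_k\}$). If $D_1$ is bounded and $E$ is uniformly smooth on $D_1$, then the same holds for the WGAFR($\{\de_k\}$) and the EGAFR($\{\de_k\}$).
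\end{Theorem}

Our main result says that outside superreflexive spaces the conclusion about the WGAFR fails for {\it every} function $E$ with bounded $D$, unless the starting point is already a minimizer.

\begin{Theorem}\label{T1}
Let $X$ be not superreflexive and let $\D=S_X$. Assume that $D$ is bounded and $\inf_XE<E(0)$. Then for some $t>0$ the exact WGAFR has a realization with $\lim E(G_m)>E^*$. The same holds for the exact WRGA if some set $\{E\le s_0\}$ with $s_0>\inf_XE$ lies in the open unit ball.
\end{Theorem}

For the functions $E_f(x):=\|f-x\|^2$ of approximation theory, the parameter $t$ can be arbitrarily close to $1$.

\begin{Theorem}\label{T2}
Let $X$ be smooth and not superreflexive, $\D=S_X$, $f\ne0$, and $E=E_f$. For every $t\in(0,1)$ the exact WGAFR has a realization with $\lim\|f-G_m\|>0$. The same holds for the exact WRGA if $0<t<1-\|f\|$.
\end{Theorem}

The value $t=1$ cannot be included here: in a strictly convex space the exact WGAFR with $\D=S_X$ and $t=1$ gives $G_1=f$.

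The function value algorithms need much less. We say that $E$ satisfies {\it condition} (M) on a set $S$ if for each fixed $h\in X$
\begin{equation}\label{M}
\sup_{x\in S}\big(\min\{E(x+uh),E(x-uh)\}-E(x)\big)_+=o(u),\quad u\to0+.
\end{equation}
This is a directional version of Milman's modulus of smoothness \cite{Mi}. No uniformity in $h$ is required. The space $X$ has {\it property} (M) if its norm satisfies (\ref{M}) on $S_X$.

\begin{Theorem}\label{T3}
The statements of Theorem \ref{T0} about the REGA($\{\de_k\}$) and the EGAFR($\{\de_k\}$) hold with uniform smoothness replaced by condition {\rm(M)}.
\end{Theorem}

For example, take $X=L_1(0,1)$, $f\ne0$, and $E(x)=\int_0^1(1+|f-x|^2)^{1/2}$. The second difference of $E$ with step $uh$ is at most $\int_0^1\min(u^2h^2,2u|h|)=o(u)$. Thus the EGAFR($\{\de_k\}$) minimizes $E$ for every dictionary and all $\de_k\to0$, while Theorem \ref{T1} applies to the exact WGAFR.

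We say that an algorithm {\it converges in} $X$ if $E_f(G_m)\to E_f^*$ for all dictionaries, all $f\in X$, and all realizations. For nonsummable errors we obtain criteria in terms of the given norm.

\begin{Theorem}\label{T4}
Let $\{\de_k\}$ be nonincreasing, $\de_k\to0$, and $\sum\de_k=\infty$.

{\rm(i)} The REGA($\{\de_k\}$) converges in $X$ if and only if $X$ has property {\rm(M)}.

{\rm(ii)} The WRGA($\{\de_k\}$) converges in a smooth space $X$ for all $t\in(0,1]$ if and only if $X$ is uniformly smooth.
\end{Theorem}

Both statements are false for every summable sequence of errors (Proposition \ref{P2}). If one is allowed to change the norm, the answer takes the following form.

\begin{Corollary}\label{C1}
{\rm(i)} Fix $t\in(0,1)$ and $\de_k\to0$. The space $X$ has an equivalent smooth norm in which the WGAFR($\{\de_k\}$) converges if and only if $X$ is superreflexive. The same is true for the WRGA($\{\de_k\}$).

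{\rm(ii)} Fix $\{\de_k\}$ as in Theorem \ref{T4}. The space $X$ has an equivalent norm in which the REGA($\{\de_k\}$) converges if and only if it has an equivalent uniformly G\^ateaux smooth norm. Every separable space has such a norm, and the EGAFR($\{\de_k\}$) converges in it as well.
\end{Corollary}

Let us compare this with earlier work. Donahue, Gurvits, Darken, and Sontag \cite{DGDS} studied the REGA for distance functions. They proved convergence with summable errors in uniformly smooth spaces and showed that it can fail without smoothness. Uniform smoothness, or uniform continuity of $E'$, remains the assumption in the later convergence theorems of \cite{Xu} and \cite{DeT} and in the survey \cite{Ts}. Particular smooth spaces in which other greedy algorithms diverge are given in \cite{L} and \cite{D}. In Theorems \ref{T1}, \ref{T2}, and \ref{T4} the space is given in advance.

The closest positive result is due to Dilworth, Kutzarova, and Temlyakov \cite{DKT}. It concerns the Weak Chebyshev Greedy Algorithm (WCGA), which minimizes over the span of all selected elements. They proved that every separable reflexive space has an equivalent norm in which the WCGA converges. The WCGA and the WGAFR are usually covered by the same theorems (see \cite{DeT}, \cite{Ts}). Corollary \ref{C1} separates them: in $(\sum_n\ell_1^n)_{\ell_2}$ the WCGA converges for a suitable norm, and the WGAFR with $t<1$ converges for no equivalent smooth norm.

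Section 2 lists the known facts that we use. Theorems \ref{T1} and \ref{T2} are proved in Section 3, and the remaining results in Section 4.

\section{Some known results}

We begin with the estimate for one iteration. It is Lemma 3.1 of \cite{T} together with the proof of Theorem 3.4 there. Those proofs use smoothness only at the point $G_{m-1}$.

\begin{Lemma}\label{L0}
If $G_{m-1}\in S$, then for the WRGA($\{\de_k\}$)
$$
E(G_m)\le E(G_{m-1})+\inf_{0\le\la\le1}\big(-\la t(E(G_{m-1})-E^*)+2\rho(E,S,2\la)\big)+\de_{m-1}.
$$
For differentiable $E$ the same holds for the REGA($\{\de_k\}$) with $t=1$.
\end{Lemma}

A space is {\it superreflexive} if every space finitely representable in it is reflexive. This property is preserved by renorming, and a space that fails it has a separable closed subspace that fails it. By Enflo's theorem \cite{En} and duality, a superreflexive space has an equivalent uniformly smooth norm. In such a norm every $E_f$ is uniformly smooth on bounded sets. In the opposite direction we use the theorem of James.

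\begin{Theorem}[\cite{J1}, \cite{J2}]\label{TJ}
If $Y$ is not superreflexive, then for every equivalent norm $|\cdot|$ on $Y$ and every $\zeta>0$ there are $x,y$ with $|x|=|y|=1$ and $|x\pm y|\ge2-\zeta$.
\end{Theorem}

A norm is {\it uniformly G\^ateaux smooth} if for each fixed $h$
$$
\sup_{x\in S_X}(\|x+uh\|+\|x-uh\|-2)=o(u).
$$
This implies property (M). We need two facts from \cite[Section II.6]{DGZ}. First, every separable space has an equivalent norm of this kind. Second, by \v Smulyan's criterion, a norm is uniformly G\^ateaux smooth if and only if $F_k-\tilde F_k\to0$ weak$^*$ whenever $\|F_k\|=\|\tilde F_k\|=1$ and $\|F_k+\tilde F_k\|\to2$ in $X^*$.

\section{Greedy algorithms in non-superreflexive spaces}

Theorems \ref{T1} and \ref{T2} follow from one construction.

\begin{Proposition}\label{P1}
Let $X$ be not superreflexive and let $D$ be bounded. Suppose that $E(z)<s<s_0<E(0)$, and write
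$$
\Gamma:=\{\ga\in\R:E(\ga z)\le s_0\}=[\ga_-,\ga_+],\qquad 0<\ga_-\le1\le\ga_+.
$$
For every $\e\in(0,\ga_-/2)$ there are points $G_0=0,G_1,\dots$ and numbers $\nu_m\ge\ga_--\e$ such that for all $m\ge1$

{\rm(a)} $s\le E(G_m)\le s_0$;

{\rm(b)} $\<E'(G_m),G_m\>=\<E'(G_m),G_{m-1}\>=0$;

{\rm(c)} $\<-E'(G_m),G_{m+1}\>\ge\nu_{m+1}\big(2\<-E'(G_m),z\>-4\e\|E'(G_m)\|\big)$.
\end{Proposition}

The idea is as follows. If a level curve of $E$ in some plane is almost a square, then a line search along one side can end near a vertex, where the next side is a good descent direction. The iterates go around the square and $E$ hardly decreases. To keep the total decrease small, we have to pass to better and better squares. Each passage takes place in the span of $z$ and two squares.

\begin{proof}
Fix a separable non-superreflexive closed subspace $Y\ni z$. We first make Theorem \ref{TJ} work for many convex functions at once. The device of adding squares of functions is standard in renorming theory (see \cite{DGZ}).

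\begin{Lemma}\label{L1}
Let $\Phi:Y\times\R\to\R$ be convex and bounded on bounded sets. There are $x_k,y_k$ in the unit ball of $Y$, with $\|x_k\|\to1$, such that
$$
\lim_{k\to\infty}\Phi(v+\alpha x_k+\beta y_k,b)
$$
exists uniformly on compact sets of $(v,\alpha,\beta,b)\in Y\times\R^3$ and depends only on $v$, $|\alpha|+|\beta|$, and $b$.
\end{Lemma}

\begin{proof}
Let $\Phi_1,\dots,\Phi_N$ be convex functions on $Y$, bounded on bounded sets, and let $\eta\in(0,1)$. We claim that there are $x,y$ with norms in $[1-\eta,1]$ such that each $\Phi_j$ has oscillation at most $\eta$ on
$$
Q:=\{\alpha x+\beta y:|\alpha|+|\beta|=1\}.
$$
Only the values on the unit ball matter. Adding constants and taking positive parts, we may assume that $\Phi_j\ge0$. The function
$$
H(v):=\|v\|^2+c\sum_{j=1}^N\big(\Phi_j(v)^2+\Phi_j(-v)^2\big)
$$
is even and convex. Fix $c>0$ so small that the set $\{H\le1\}$ lies between the balls of radii $1-\eta$ and $1$. This set is the unit ball of an equivalent norm $|\cdot|$. Take $x,y$ from Theorem \ref{TJ} for this norm. On $Q$ we have $1-\zeta\le|v|\le1$, and hence $1-C\zeta\le H(v)\le1$, where $C$ is the Lipschitz constant of $H$ on the unit ball. If $v,v'$ lie on the same side of $Q$, then
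$$
\frac c4\big(\Phi_j(v)-\Phi_j(v')\big)^2\le\frac{H(v)+H(v')}2-H\Big(\frac{v+v'}2\Big)\le C\zeta.
$$
Taking $\zeta$ small proves the claim.

Let $(v_j,a_j,b_j)$ be a dense sequence in $Y\times[0,\infty)\times\R$. Obtain $x_k,y_k$ from the claim for the functions $\Phi(v_j+a_j\,\cdot\,,b_j)$, $j\le k$, and $\eta=1/(k+1)$. Pass to a subsequence along which $\Phi(v_j+a_jx_k,b_j)$ converges for every $j$. The functions in the lemma are Lipschitz on bounded sets uniformly in $k$, and the statement follows.
\end{proof}

{\it Step 1. A model function on $\R^3$.} Apply Lemma \ref{L1} to $\Phi(v,b):=E(v)$ and call the resulting vectors $x_k',y_k'$. Apply it again, to the convex function $\Phi(v,b):=\lim_kE(v+bx_k')$, and call the new vectors $x_i,y_i$. Define
$$
\psi(\ga,a,b):=\lim_{i\to\infty}\lim_{k\to\infty}E(\ga z+ax_i+bx_k').
$$
This function is convex, even in $a$, and even in $b$. In particular,
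\begin{equation}\label{3.1}
\psi(\ga,a,b)\ge\psi(\ga,0,0)=E(\ga z).
\end{equation}
For $p=(a,b)\in\R^2$ write $|p|:=|a|+|b|$ and
$$
\chi(p):=\min_{\ga\in\Gamma}\psi(\ga,\ga p),
$$
and let $\ga(p)\in\Gamma$ be a point of minimum. The function $\chi$ is continuous.

Suppose that $\chi(p)\le s_0$ and put $\ga=\ga(p)$. Then $\psi(\ga,\ga a,0)\le s_0<E(0)$. Hence $\ga z$ and $\ga z+\ga ax_i$ belong to $D$ for large $i$, and $\ga_-|a|\le\operatorname{diam}D$. The same argument applies to $b$. Thus $|p|\le R$ on $\{\chi\le s_0\}$ for some constant $R$. Denote
$$
W:=\{p\in[0,\infty)^2:s\le\chi(p)\le s_0\}.
$$

Let $p\in W$. By (\ref{3.1}), $\ga(p)$ minimizes $\psi(\ga,\ga p)$ over all $\ga\in\R$. Therefore $\psi$ has a subgradient at $\ga(p)(1,p)$ that is orthogonal to $(1,p)$. Writing it as $(-\xi(p)\cdot p,\xi(p))$, we get
\begin{equation}\label{3.2}
\psi(\ga,w)\ge\chi(p)+\xi(p)\cdot(w-\ga p),\qquad \ga\in\R,\ w\in\R^2.
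\end{equation}
We may take $\xi(p)\in[0,\infty)^2$. Indeed, by evenness of $\psi$, a coordinate of $\xi(p)$ is nonnegative if the same coordinate of $p$ is positive, and its sign can be changed if that coordinate of $p$ is zero. Taking $(\ga,w)=(1,0)$ in (\ref{3.2}), and using that $\psi$ is Lipschitz on bounded sets, we obtain
\begin{equation}\label{3.3}
\xi(p)\cdot p\ge s-E(z)>0,\qquad c_0\le|\xi(p)|\le L,
\end{equation}
with positive $c_0,L$ independent of $p\in W$. Taking $(\ga,w)=\ga(q)(1,q)$ we obtain
\begin{equation}\label{3.4}
\chi(q)\ge\chi(p)+\ga(q)\,\xi(p)\cdot(q-p),\qquad p\in W,\ q\in\R^2.
\end{equation}

{\it Step 2. A path in the model.}

\begin{Lemma}\label{L2}
There are points $p_m=(a_m,b_m)\in W$, $m\ge0$, and indices $0=m_1<m_2<\cdots$ such that $s<\chi(p_m)<s_0$,
$$
|p_m-p_{m-1}|\le\e,\qquad\kappa_m:=\xi(p_m)\cdot(p_{m-1}-p_m)>0\qquad(m\ge1),
$$
$b_{m_n}=0$ for odd $n$, and $a_{m_n}=0$ for even $n$.
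\end{Lemma}

\begin{proof}
We have $\chi(0)\le E(z)<s$, and $\chi(p)>s_0$ for $|p|>R$. By (\ref{3.3}) and (\ref{3.4}), $W$ meets each coordinate axis in a segment on which $\chi$ increases strictly from $s$ to $s_0$. Fix numbers $s_0>s_1>s_2>\cdots>s$. Let $o_n\in W$ be the point with $\chi(o_n)=s_n$ that lies on the first axis for odd $n$ and on the second axis for even $n$.

It suffices to join $o_{n+1}$ to $o_n$ by a finite chain $q_0,q_1,\dots$ in $W$ with
$$
|q_{j+1}-q_j|\le\e,\qquad \xi(q_j)\cdot(q_{j+1}-q_j)>0.
$$
Indeed, $\chi$ increases along such a chain by (\ref{3.4}), and we can reverse the chains and concatenate them. The two axes play symmetric roles, so assume that $q_0=o_{n+1}$ is on the first one.

Let $0<h\le\min(c_0,\e/3)$. For $q_j\in W$ with $\xi(q_j)=(\xi_1,\xi_2)$ set
$$
\theta_j:=\frac{h+\xi_1}{\xi_1+\xi_2}\in(0,2],\qquad d_j:=(\theta_j-1,\theta_j).
$$
Then $\xi(q_j)\cdot d_j=h$ and $|d_j|\le3$. If $q_j$ is on the second axis, we stop. Otherwise put $q_{j+1}:=q_j+h_jd_j$, where $h_j$ is the largest number in $(0,h]$ for which this point lies in $[0,\infty)^2$.

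Suppose that $q_0,\dots,q_l\in W$. At step $j$ the second coordinate minus the first one grows by $h_j$, and only a final step can have $h_j<h$. Therefore
\begin{equation}\label{3.5}
lh\le2R+h.
\end{equation}
For $j<l$ we apply (\ref{3.4}) at $q_j$ and at $q_{j+1}$. Since $d_j-d_{j+1}=(\theta_j-\theta_{j+1})(1,1)$,
\begin{align*}
0<\chi(q_{j+1})-\chi(q_j)&\le\ga(q_j)h_j\,\xi(q_{j+1})\cdot d_j\\
&=\ga(q_j)h_j|\xi(q_{j+1})|\Big(\theta_j-\theta_{j+1}+\frac h{|\xi(q_{j+1})|}\Big)\\
&\le\ga_+Lh\,(\theta_j-\theta_{j+1}+h/c_0).
\end{align*}
Summing and using (\ref{3.5}), we find $\chi(q_l)\le s_{n+1}+Ch$ with $C$ independent of $h$ and $l$. The function $\chi$ is uniformly continuous on bounded sets. Hence, if $h$ is small enough, the next point satisfies $\chi(q_l)<\chi(q_{l+1})<s_n$ and belongs to $W$.

By induction the chain stays in $W$, and by (\ref{3.5}) it stops. Its last point is on the second axis and has $\chi<s_n$. From there we move outward along the axis to $o_n$ in steps of length at most $\e$. These steps are admissible by (\ref{3.3}).
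\end{proof}

{\it Step 3. A path in $X$.} Put $M:=\ga_++2$ and $B:=\|z\|+R+1$. Let $\Lambda>0$ be a Lipschitz constant of $E$ on the ball of radius $2MB$, and set
$$
\e_{m-1}:=\min\big(\e,\kappa_m/(2\Lambda)\big),\qquad m\ge1.
$$
Choose a decreasing sequence $\eta_n>0$ such that for $m_n<m\le m_{n+1}$
\begin{equation}\label{3.6}
s+\eta_n\le\chi(p_m)\le s_0-4\eta_n,\qquad\frac{4\eta_n}{\kappa_m}\le\frac{\ga_-\e_m}{2B}.
\end{equation}
Call a pair of indices $(i,k)$ {\it $\eta$-good} if
$$
\big|E(\ga z+\alpha x_i+\beta y_i+\alpha'x_k'+\beta'y_k')-\psi(\ga,|\alpha|+|\beta|,|\alpha'|+|\beta'|)\big|\le\eta
$$
whenever the five coefficients are at most $(R+2)M$ in absolute value. By Lemma \ref{L1}, if $i$ is large enough, then $(i,k)$ is $\eta$-good for all large $k$.

For each odd $n$ choose $i_n$ such that $(i_n,k)$ is $\eta_n$-good for all large $k$. Then for each even $n$ choose $k_n$ such that $(i_{n-1},k_n)$ is $\eta_{n-1}$-good and $(i_{n+1},k_n)$ is $\eta_{n+1}$-good. To the $n$th stage $m_n\le m\le m_{n+1}$ we assign the pair $(i,k)=(i_n,k_{n+1})$ if $n$ is odd, and $(i,k)=(i_{n+1},k_n)$ if $n$ is even. This pair is $\eta_n$-good. In this stage define
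$$
V_m:=z+\begin{cases}(-1)^{m/2}(a_mx_i+b_mx_k'),&m\text{ even},\\(-1)^{(m-1)/2}(a_my_i+b_my_k'),&m\text{ odd}.\end{cases}
$$
Stages $n-1$ and $n$ share the index $i$ if $n$ is odd and the index $k$ if $n$ is even. By Lemma \ref{L2}, they therefore give the same $V_{m_n}$.

If we replace $p_{m\pm1}$ by $p_m$ in the definition of $V_{m\pm1}$, each of the two vectors moves by at most $\e$, and their sum becomes $2z$. This is true also for $m=m_n$, where only the shared index remains. Hence
\begin{equation}\label{3.7}
\|V_{m+1}+V_{m-1}-2z\|\le2\e,\qquad m\ge1.
\end{equation}

{\it Step 4. Exact minimizers follow the path.} We construct $G_m=\nu_mU_m$, $m\ge1$, with $\|U_m-V_m\|\le\e_m$, starting from $U_0:=V_0$. Note that then $\|U_m\|\le B$. Let $U_{m-1}$ be given, $m_n<m\le m_{n+1}$, and $\eta:=\eta_n$. Consider
$$
\Theta(\mu,\nu):=E(\mu U_{m-1}+\nu V_m),\qquad\Psi(\mu,\nu):=\psi(\mu+\nu,|\mu|p_{m-1}+|\nu|p_m).
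$$
In the box $|\mu|,|\nu|\le M$ we have
\begin{equation}\label{3.8}
\Theta(\mu,\nu)\ge\Psi(\mu,\nu)-\eta-\frac{\kappa_m}2|\mu|\ge\chi(p_m)-\eta+\frac{\kappa_m}2|\mu|.
\end{equation}
The first inequality holds because the pair is $\eta$-good and $\Lambda\e_{m-1}\le\kappa_m/2$. The second follows from (\ref{3.2}) at $p_m$ and $\xi(p_m)\cdot p_m\ge0$.

The closed convex set $T:=\{\Theta\le\chi(p_m)+\eta\}\subset\R^2$ contains $(0,\ga(p_m))$. By (\ref{3.8}), (\ref{3.1}), and (\ref{3.6}), every point of $T$ in the box satisfies
$$
|\mu|\le4\eta/\kappa_m\le\e,\qquad E((\mu+\nu)z)\le\Psi(\mu,\nu)\le\chi(p_m)+4\eta\le s_0.
$$
Thus $\ga_--\e\le\nu\le\ga_++\e$. So $T$ does not meet the boundary of the box, and by convexity it lies inside the box. Consequently $\Theta$ attains its minimum over $\R^2$ at some $(\mu_m,\nu_m)\in T$. Define
$$
G_m:=\mu_mU_{m-1}+\nu_mV_m,\qquad U_m:=G_m/\nu_m.
$$
By (\ref{3.6}), $\|U_m-V_m\|\le2B|\mu_m|/\ga_-\le\e_m$, which completes the induction.

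Property (a) follows from $|E(G_m)-\chi(p_m)|\le\eta$ and (\ref{3.6}). The functional $E'(G_m)$ vanishes on $U_{m-1}$ and $V_m$, which gives (b). By (\ref{3.7}), $\|U_{m+1}+U_{m-1}-2z\|\le4\e$. Applying $-E'(G_m)$ to this vector, we obtain (c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Choose $z,s,s_0$ as in Proposition \ref{P1}. In the case of the WRGA, choose them so that $\{E\le s_0\}$ lies in the open unit ball. Let $L_0:=\sup_D\|E'\|$ and $\sigma:=s-E(z)$, and take $\e<\ga_-/2$ with $4\e L_0\le\sigma$. Write $\Delta_m:=G_m-G_{m-1}$. By (a), (b), and convexity,
$$
\<-E'(G_m),z\>=\<-E'(G_m),z-G_m\>\ge E(G_m)-E(z)\ge\sigma.
$$
Thus (b) and (c) give $\<-E'(G_m),\Delta_{m+1}\>\ge\ga_-\sigma/2$ for $m\ge1$. Also, $\<-E'(0),\Delta_1\>\ge E(0)-s_0$. Therefore, for some $c>0$,
$$
\<-E'(G_{m-1}),\Delta_m\>\ge c,\qquad m\ge1.
$$

For the WGAFR put $\ff_m:=\Delta_m/\|\Delta_m\|$. Step (1) holds with $t=c/(L_0\operatorname{diam}D)$. By (b), $G_m$ minimizes $E$ on $\operatorname{span}(G_{m-1},\ff_m)$.

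For the WRGA let $\ff_m$ be the point where the ray from $G_{m-1}$ through $G_m$ meets $S_X$. Then $G_m\in[G_{m-1},\ff_m]$, and by (b) it minimizes $E$ on this segment. Step (1) holds with $t=c/(2L_0)$.

In both cases $E(G_m)\ge s>E(z)\ge E^*$ for all $m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
For small $r>0$ apply Proposition \ref{P1} with $z=f$, $s_0=r^2$, $s=r^2/4$, and $\e=r^2$. Then $\ga_-=1-r/\|f\|$. Let $r_m:=\|f-G_m\|$ and let $F_m$ be the norming functional of $f-G_m$, so that $-E'(G_m)=2r_mF_m$. By (b), $F_m(f)=r_m$ and $r_{m+1}\le r_m$. Hence $\|\Delta_{m+1}\|\le2r_m$. Using (c) and $r/2\le r_m\le r$ for $m\ge1$, we get
$$
\frac{F_m(\Delta_{m+1})}{\|\Delta_{m+1}\|}\ge\Big(1-\frac r{\|f\|}-r^2\Big)(1-4r),\qquad\frac{F_0(\Delta_1)}{\|\Delta_1\|}\ge\frac{\|f\|-r}{\|f\|+r}.
$$
The smaller of the two bounds, $t(r)$, tends to $1$ as $r\to0$. Define $\ff_m$ as in the previous proof. For the WGAFR, step (1) holds with $t=t(r)$. For the WRGA we have $\|\ff_{m+1}-G_m\|\ge1-\|f\|-r$ and $\sup_{g\in S_X}F_m(g-G_m)=1$. So step (1) holds with $t=t(r)(1-\|f\|-r)$. It remains to take $r$ small.
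\end{proof}

\begin{Remark}
In the realizations of the WGAFR above, $G_m$ minimizes $E$ on the line $G_{m-1}+\R\ff_m$. Thus the same divergence statements hold for the Weak Dual Greedy Algorithm, in which step (2) is replaced by this line search.
\end{Remark}

\section{Approximate greedy algorithms without uniform smoothness}

We begin with the sufficiency of condition (M). As in the averaging arguments of \cite{DGDS} and \cite{Z}, we compare the greedy step with a step towards a fixed convex combination of dictionary elements. The following lemma replaces the averaging.

\begin{Lemma}\label{L3}
Let $E$ satisfy {\rm(M)} on $S$. Let $P$ be the convex hull of $v_1,\dots,v_n\in X$, and let $f\in P$. Suppose that $S'$ is bounded and $(1-\la)S'+\la P\subset S$ for all small $\la>0$. Then for every $\e>0$ there is $\la\in(0,1)$ such that
$$
\min_{i}E((1-\la)G+\la v_i)\le E((1-\la)G+\la f)+\e\la\qquad\text{for all }G\in S'.
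$$
\end{Lemma}

\begin{proof}
Otherwise the inequality fails for some $\la_k\to0$ and $G=z_k\in S'$. The functions
$$
e_k(v):=\la_k^{-1}\big(E((1-\la_k)z_k+\la_kv)-E((1-\la_k)z_k+\la_kf)\big)
$$
vanish at $f$ and have a common Lipschitz constant on the compact set $P$. A subsequence converges uniformly to a continuous function $e$ with $e(f)=0$ and $e(v_i)\ge\e$ for all $i$. For $v,v'\in P$, condition (\ref{M}) with $h=(v-v')/2$ gives
$$
\min\{e(v),e(v')\}\le e((v+v')/2).
$$
So the closed set $\{e\ge\e\}$ is midpoint convex, and hence convex. It contains all the $v_i$, so it contains $f$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Fix $\e>0$. For the REGA($\{\de_k\}$) take a convex combination $f$ of some $v_1,\dots,v_n\in\D$ with $E(f)\le E^*+\e$, and put $S=S'=A_1(\D)$. For the EGAFR($\{\de_k\}$) do the same with the $v_i$ being multiples of elements of $\D$, and put $S=D_1$, $S'=\{E\le E(0)+1/2\}$. In this case $E(G_m)\le E(0)+\de_{m-1}$, so $G_m\in S'$ for large $m$.

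In both cases Lemma \ref{L3} applies, and the points $(1-\la)G_{m-1}+\la v_i$ belong to the set over which the $m$th iteration minimizes. By convexity, for large $m$,
$$
E(G_m)-E^*\le(1-\la)(E(G_{m-1})-E^*)+2\e\la+\de_{m-1}.
$$
Since $\la$ does not depend on $m$, we obtain $\limsup(E(G_m)-E^*)\le2\e$.
\end{proof}

\begin{Remark}
If each step of the REGA achieves, up to $\de_{m-1}$, only a fraction $t>0$ of the best possible decrease, then the last inequality holds with $t\la$ in place of $\la$. So allowing a weakness parameter in both algorithms does not remove the difference between the REGA and the WRGA.
\end{Remark}

\begin{proof}[Proof of Theorem \ref{T4}]
{\it Sufficiency.} In (ii) it follows from Theorem \ref{T0}. In (i) it follows from Theorem \ref{T3}, once we check that $E_f$ satisfies (M) on bounded sets. Let $v=f-x$ run over a bounded set and fix $\e>0$. If $\|v\|\le\e$, then $\|v\pm uh\|^2-\|v\|^2\le2\e u\|h\|+u^2\|h\|^2$. If $\|v\|\ge\e$, then property (M) and homogeneity give $\min_\pm\|v\pm uh\|\le\|v\|+o(u)$ uniformly in $v$. As $\e$ is arbitrary, (\ref{M}) follows.

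{\it Necessity.} Call a pair $x,h\in S_X$ an {\it $(\e,u)$-corner} if there are functionals $F^\pm$ of norm one with
$$
F^\pm(x)\ge1-u,\qquad\pm F^\pm(h)\ge\e.
$$
Suppose that (M) fails. Then there are $h\in S_X$ and $\e\in(0,1]$ such that, for arbitrarily small $u$, some $x\in S_X$ satisfies $\|x\pm uh\|\ge1+\e u$. Norming functionals of $x\pm uh$ show that $x,h$ is an $(\e,u)$-corner. Here $h$ does not depend on $u$.

Suppose instead that $X$ is not uniformly smooth. Then for some $\kappa>0$ and arbitrarily small $u$ there are $x,y\in S_X$ with $\|x+uy\|+\|x-uy\|\ge2+2\kappa u$. Norming functionals $F^\pm$ of $x\pm uy$ satisfy $F^\pm(x)\ge1-2u$ and $F^+(y)-F^-(y)\ge2\kappa$. The vector
$$
h':=y-\tfrac12(F^+(y)+F^-(y))x
$$
has $\|h'\|\le2$ and $\pm F^\pm(h')\ge\kappa-2u$. So $x,h'/\|h'\|$ is a $(\kappa/4,2u)$-corner when $u\le\kappa/4$.

In both cases we have $(\e,u)$-corners with a fixed $\e\in(0,1]$ and arbitrarily small $u$. Take $f=0$, so that $E(x)=\|x\|^2$ and $E^*=0$. Put $c:=\e/16$ and
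$$
\D_h:=\{g\in S_X:\min_\pm\|g\pm h\|\le\e/2\}.
$$
This is a dictionary, since it contains a nonempty relatively open part of $S_X$. In (i) we use $\D=\D_h$. In (ii) we use $\D=S_X$ and $t=\e/4$.

Suppose that $G_M=0$. We construct admissible iterations that move away from $0$ and return to it at some time $N$. Put $\eta_M=\eta_N:=0$ and $\eta_m:=c\de_m>0$ for $M<m<N$. Since $\sum\de_k=\infty$, for large $N$ there are $s_M,\dots,s_N\in[0,c]$ with
$$
s_M=s_N=0,\qquad\max_ms_m=c,\qquad|s_m-s_{m-1}|\le c(\eta_m+\eta_{m-1}).
$$
Having fixed $N$, take an $(\e,u)$-corner $x,h$ with $u\le c^2\de_N$ and define
$$
G_m:=s_mx+(-1)^m\eta_mh,\qquad M\le m\le N.
$$
Then $\|G_m\|\le2c$. Fix $M<m\le N$ and write $\omega:=(-1)^m$. The difference $G_m-G_{m-1}$ is a positive multiple of $\omega h+\theta x$ with $|\theta|\le c$. Let
$$
\ff_m=G_{m-1}+l(\omega h+\theta x),\qquad l>0,
$$
be the point where this ray meets $S_X$. We have $l\le(1+2c)/(1-c)\le2$, so $\|\ff_m-l\omega h\|\le4c$ and $|l-1|\le4c$. Hence
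\begin{equation}\label{4.1}
\|\ff_m-\omega h\|\le8c=\e/2.
\end{equation}
Thus $\ff_m\in\D_h$ and $G_m\in[G_{m-1},\ff_m]$.

For every $g\in\D_h$ one of the functionals $F^\pm$ is at least $\e/2\ge s_{m-1}$ at $g$. Both are at least $s_{m-1}-u-\eta_{m-1}$ at $G_{m-1}$. Therefore the infimum $d$ of the norm on $\bigcup_{g\in\D_h}[G_{m-1},g]$ is at least $s_{m-1}-u-\eta_{m-1}$. By monotonicity of $\{\de_k\}$,
$$
0\le\|G_m\|-d\le u+(1+c)(\eta_m+\eta_{m-1})\le3c\de_{m-1}.
$$
It follows that $E(G_m)-d^2\le12c^2\de_{m-1}\le\de_{m-1}$. This verifies the iteration of the REGA($\{\de_k\}$) and step (2) of the WRGA($\{\de_k\}$).

We now check step (1) of the WRGA($\{\de_k\}$). For $m=M+1$ it holds because $E'(0)=0$. For the other $m$ we have $u\le c\eta_{m-1}$, and the norming functional $F$ of $G_{m-1}$ satisfies
$$
0<s_{m-1}-u+\e\eta_{m-1}\le\|G_{m-1}\|\le s_{m-1}+\eta_{m-1}F(-\omega h).
$$
So $F(-\omega h)\ge\e-c$, and $F(-\ff_m)\ge\e/4$ by (\ref{4.1}). Consequently
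$$
F(G_{m-1}-\ff_m)\ge\frac\e4(\|G_{m-1}\|+1)=t\sup_{g\in S_X}F(G_{m-1}-g),
$$
which is step (1).

We start with $M=0$ and repeat this construction infinitely many times. Whenever $s_m=c$ we have $\|G_m\|\ge c(1-\de_m)$. Thus $\limsup E(G_m)\ge c^2>E^*$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C1}]
Part (i) follows from Theorems \ref{T0} and \ref{T2} and Enflo's theorem. For part (ii), in view of Theorems \ref{T3} and \ref{T4} and Section 2, it remains to show that a space with property (M) has an equivalent uniformly G\^ateaux smooth norm.

Take linearly independent $Z_1,Z_2\in X^*$ and put
$$
N(F):=\sum_{Z\in\{\pm Z_1,\pm Z_2\}}\|F-Z\|^2.
$$
The set $\{N\le N(0)+1\}$ is a bounded, symmetric, convex, weak$^*$ closed neighborhood of $0$ in $X^*$. So it is the dual ball of an equivalent norm on $X$. Suppose that \v Smulyan's criterion fails for this norm, with sequences $F_k,\tilde F_k$. Then the pairs $(F_k,\tilde F_k)$ have a weak$^*$ cluster point $(F,\tilde F)$ with $F\ne\tilde F$, and
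\begin{equation}\label{4.2}
N(F_k)+N(\tilde F_k)-2N((F_k+\tilde F_k)/2)\to0.
\end{equation}
One of the four points $Z$ is off the line through $F$ and $\tilde F$. For this $Z$ there is $h\in X$ with $(F-Z)(h)=1$ and $(\tilde F-Z)(h)=-1$. Pass to a subsequence along which $(F_k-Z)(h)\ge1/2$ and $(\tilde F_k-Z)(h)\le-1/2$.

By convexity, (\ref{4.2}) holds for each summand of $N$. Hence the normalizations $F_k^+$ and $F_k^-$ of $F_k-Z$ and $\tilde F_k-Z$ in the original norm satisfy $\|F_k^++F_k^-\|\to2$. Also $\pm F_k^\pm(h)\ge\e$ for some $\e>0$. Take $x_k\in S_X$ with $F_k^\pm(x_k)\to1$. Then $\liminf_k\|x_k\pm uh\|\ge1+\e u$ for every $u>0$, contrary to (M).
\end{proof}

Finally, we show that the assumption $\sum\de_k=\infty$ in Theorem \ref{T4} is sharp.

\begin{Proposition}\label{P2}
There is an equivalent smooth norm on $\ell_2$, without property {\rm(M)}, in which the REGA($\{\de_k\}$) and the WRGA($\{\de_k\}$) with any $t\in(0,1]$ converge whenever $\sum\de_k<\infty$.
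\end{Proposition}

\begin{proof}
Let $e_0,e_1,\dots$ be the standard basis and $|\cdot|$ the Euclidean norm. Consider the even convex function
$$
H(x):=|x|^2+\sum_{n\ge1}\Big(|x_n|+0.1\,(x_0^2+n^{-2})^{1/2}-0.9\Big)_+^2
$$
on the ball $|x|<1.01$. The $n$th term vanishes unless $|x_n|>0.75$. So at most one term is nonzero at each point, and $H$ is Lipschitz. The set $K:=\{H\le1\}$ is the unit ball of an equivalent norm $\|\cdot\|$. This norm is uniformly convex, because $H((x+y)/2)\le1-|x-y|^2/4$ for $x,y\in K$.

The sets $C_n:=\{x\in K:|x_n|\ge0.72\}$, $n\ge1$, are at mutual Euclidean distances at least $0.02$. Put $\Sigma_N:=S_X\setminus\bigcup_{n>N}C_n$. In the Euclidean $0.01$-neighborhood of $\Sigma_N$ the terms with $n>N$ vanish, so $H'$ is Lipschitz there. The norming functional of $x\in S_X$ is $H'(x)/\<H'(x),x\>$, and the denominator is at least $H(x)-H(0)=1$. Hence the norm is smooth, and it is uniformly smooth on each $\Sigma_N$.

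Let $a_n>0$ be such that $\|a_ne_n\|=1$. Then $a_n\to a$, where $a^2+(a-0.9)^2=1$, so $a>0.99$. For each small $u>0$ we have $\lim_nH(a_ne_n\pm ue_0)\ge1+u/100$. Since $H$ is Lipschitz, $\liminf_n\|a_ne_n\pm ue_0\|\ge1+cu$ with $c>0$ independent of $u$. So (M) fails.

Now let $E=E_f$ and $\sum\de_k<\infty$. Since $E(G_m)\le E(G_{m-1})+\de_{m-1}$, the sequence $E(G_m)$ has a limit. Suppose that this limit exceeds $E^*$. For both algorithms
$$
E((G_{m-1}+G_m)/2)\ge E(G_m)-\de_{m-1}.
$$
By uniform convexity, the vectors $y_m:=(f-G_m)/\|f-G_m\|$ satisfy $\|y_m-y_{m-1}\|\to0$. Therefore they either stay in one set $C_n$ from some moment on, or lie outside all the $C_n$ infinitely often. In both cases some $\Sigma_N$ contains $y_m$ for infinitely many $m$. The function $E$ is uniformly smooth on the set of the corresponding points $G_m$ with large $m$. By Lemma \ref{L0}, for these $m$ we have $E(G_{m+1})\le E(G_m)-c_1+\de_m$ with a fixed $c_1>0$. This contradicts the existence of the limit.
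\end{proof}

\end{document}
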